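# Local Saddle Point Optimization: Global Convergence by Averaged Curvature Exploitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature information can prevent a min-max algorithm from stopping at a stationary point that is not a locally optimal saddle. The known guarantees of this kind are local and do not say that the iterates converge. We propose a method in which each player exploits the curvature of a running average of its past losses. For every smooth objective, it retains the local guarantees. If each player's loss has the strict saddle property against all mixed strategies of the opponent, we prove that locally optimal saddle points exist and that the method converges to one from every starting point with finite duality gap. The iteration bound is polynomial in the problem constants, independent of the dimension, and logarithmic in the accuracy. The objective may be nonconvex-nonconcave and may have undesired stable points and singular Hessians. Curvature exploitation without averaging can cycle on this class. If the strict saddle property is assumed only against pure strategies, no algorithm admits such a bound.

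## 1 INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^k}\max_{y\in\mathbb R^d} f(x,y) \tag{1}$$

for a smooth function with no convexity or concavity. The goal is a *locally optimal saddle point*, also called a local Nash equilibrium, at which neither player gains from a small unilateral move.

Adolphs, Daneshmand, Lucchi and Hofmann [1] showed that gradient descent-ascent can be attracted to stationary points that lack this property. Their method CESP adds steps along extreme curvature directions. They prove that its fixed points satisfy the second-order optimality conditions of both players, and that non-degenerate locally optimal saddles are stable. They leave global convergence and degenerate Hessians open. Gupta et al. [3] later obtained a local linear rate for a related method. They also list global convergence as open, even when a solution exists.

We give a global, non-asymptotic guarantee. Our method is called ACE, for *averaged curvature exploitation*.

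- Under smoothness alone, every limit of ACE satisfies the second-order conditions, and non-degenerate locally optimal saddles attract it at a linear rate (Theorem 6).
- Under a strict saddle assumption against mixed strategies, locally optimal saddles exist and can be classified exactly (Theorem 11). ACE converges to one of them globally, with a dimension-free polynomial bound (Theorem 7). The coupling between the players need not be weak, and the solutions need not be isolated.
- CESP can cycle under this assumption (Proposition 4). If the assumption is imposed only against pure strategies, then no algorithm has a bound of our form (Proposition 5).

To our knowledge, this is the first dimension-free global complexity bound for locally optimal saddles on a nonconvex-nonconcave class in which undesired stable points occur.

## 2 RELATED WORK

**Asymptotic Convergence.** The methods of [1, 2, 3] are designed so that their attracting fixed points are local Nash equilibria. Their analyses do not exclude cycles. Letcher [4] showed that no reasonable method converges on all games, and Mourrat [5] showed that gradient descent-ascent can fail under a two-sided Polyak–Łojasiewicz (PL) condition. Hu and Simchi-Levi [6] recently proved almost sure global convergence to calm local minimax points, a weaker solution concept. They assume that a solution exists and that all stationary points are non-degenerate. Their method uses random restarts, and their global theorem does not bound the running time.

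**Non-asymptotic Convergence.** For constrained problems, even first-order stationarity requires exponentially many queries [7]. Global rates are known under PL conditions [8, 9]. There, every stationary point is a global equilibrium, so undesired points do not arise. For objectives that are strongly concave in $y$, second-order methods find approximate local minimax points [10]. These can be exactly the undesired points of [1], as in Section 7.

**Curvature Exploitation and Averaging.** Choosing between a gradient step and a curvature step is standard in minimization [11], and so is the strict saddle property [12]. Our Lemma 8 is a quantitative form of known facts about error bounds [13]. Responding to the opponent's past play is the idea of fictitious play [14]. Hofbauer and Sorin [15] proved exponential decay of the duality gap for its continuous-time version in convex-concave games, with exact best responses. Our Lyapunov function is modelled on their argument and on the Fenchel coupling [16]. Hazan, Singh and Zhang [17] take local steps on time-averaged nonconvex losses and obtain a time-smoothed equilibrium. Our new ingredient is that *local* best responses lie on branches along which they obey the inequalities of a convex problem.

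## 3 PRELIMINARIES

**Definition: Locally Optimal Saddles.** We write $z=(x,y)$, and $M(F)$ for the set of local minimizers of a function $F$.

**Definition 1.** The point $(x^*,y^*)$ is a locally optimal saddle point if $x^*\in M(f(\cdot,y^*))$ and $y^*\in M(-f(x^*,\cdot))$.

**Assumptions.**

**Assumption 2 (Smoothness).** The function $f$ is $C^2$, $\|\nabla^2 f\|\le L$, and $\nabla^2 f$ is $\rho$-Lipschitz, with $\rho>0$.

The losses that the players face against finitely supported mixed strategies form the convex sets

$$\mathcal F=\operatorname{conv}\{f(\cdot,y):y\in\mathbb R^d\},\qquad \mathcal G=\operatorname{conv}\{-f(x,\cdot):x\in\mathbb R^k\}.$$

We measure the failure of second-order stationarity by

$$\chi(F,x)=\max\Big\{\|\nabla F(x)\|,\ \tfrac1\rho\big(\min\{0,\lambda_{\min}(\nabla^2F(x))\}\big)^2\Big\}.$$

**Assumption 3 (Strict saddles against mixtures).** There are $\mu,\varepsilon>0$ such that, for every $F\in\mathcal F\cup\mathcal G$ and every $x$ with $\chi(F,x)\le\varepsilon$, some $\bar x\in M(F)$ satisfies $\|x-\bar x\|\le\|\nabla F(x)\|/\mu$.

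This allows many local minimizers with different values, as well as manifolds of minimizers. It does not assume that (1) has a solution. After decreasing the constants, we have $\mu\le L$ and $\varepsilon\le\mu^2/(3\rho)$. We set $\kappa=L/\mu$ and $r=\varepsilon/L$. The duality gap of the starting point is

$$\Delta=\sup_y f(x_0,y)-\inf_x f(x,y_0).$$

## 4 OBSTACLES TO GLOBAL CONVERGENCE

**Undesired Stable Cycles.** Wherever $\nabla_x^2f\succeq0\succeq\nabla_y^2f$, CESP takes the plain step $z\mapsto z+\eta(-\nabla_xf,\nabla_yf)$. It therefore cannot detect a cycle that stays in this region.

**Proposition 4.** There is a function on $\mathbb R^2\times\mathbb R^2$ satisfying Assumptions 2 and 3, with finite $\Delta$ everywhere, for which the following holds. For every sufficiently small $\eta>0$, CESP has an asymptotically stable invariant circle on which $\nabla f\neq0$.

**Pure Strategies Do Not Suffice.** One might hope to impose Assumption 3 only on the functions $f(\cdot,y)$ and $-f(x,\cdot)$. The function $\cos(x-y)$ satisfies this weaker condition and has no locally optimal saddle. A promise that one exists does not help.

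**Proposition 5.** There are functions $f_1,f_2,\dots$ on $\mathbb R\times\mathbb R$ that satisfy Assumption 2 and the pure-strategy version of Assumption 3 with common constants. Each has $\Delta\le3$ at the origin and has a locally optimal saddle. For any $N$ and any randomized algorithm that queries values and derivatives at $T$ points, there is $j\le N$ such that the output is within distance $1$ of a locally optimal saddle of $f_j$ with probability at most $(T+1)/N$.

## 5 AVERAGED CURVATURE EXPLOITATION

**Curvature Step.** Let $\lambda$ be the smallest eigenvalue of $\nabla^2F(x)$. Let $v$ be a corresponding unit eigenvector with $\langle v,\nabla F(x)\rangle\ge0$. Define

$$S_F(x)=\begin{cases}x-\nabla F(x)/L&\text{if }\chi(F,x)=\|\nabla F(x)\|,\\ x+(\lambda/\rho)v&\text{otherwise.}\end{cases}$$

With $\chi=\chi(F,x)$, Taylor's theorem gives

$$\|S_F(x)-x\|\in\{\chi/L,\ \sqrt{\chi/\rho}\},\qquad F(x)-F(S_F(x))\ge\tfrac13\chi\,\|S_F(x)-x\|. \tag{2}$$

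**Algorithm.** ACE has parameters $\alpha\in(0,1]$ and $\delta>0$. It starts from $F_0=f(\cdot,y_0)$ and $G_0=-f(x_0,\cdot)$, and iterates

$$\begin{aligned}
\alpha_t&=\frac{\alpha\delta}{\max\{\delta,\|\nabla f(z_t)\|\}}\cdot\mathbf 1\{\chi(F_t,x_t)\le\delta\text{ and }\chi(G_t,y_t)\le\delta\},\\
F_{t+1}&=(1-\alpha_t)F_t+\alpha_tf(\cdot,y_t),\qquad x_{t+1}=S_{F_{t+1}}(x_t),\\
G_{t+1}&=(1-\alpha_t)G_t-\alpha_tf(x_t,\cdot),\qquad y_{t+1}=S_{G_{t+1}}(y_t).
\end{aligned} \tag{3}$$

The averages thus move only while both players are close to second-order stationarity.

**Stability.** The local guarantees do not need Assumption 3.

**Theorem 6.** Let Assumption 2 hold and let $\delta>0$.

1. If the iterates (3) converge to $z^*$, then $\nabla f(z^*)=0$ and $\nabla_x^2f(z^*)\succeq0\succeq\nabla_y^2f(z^*)$. In particular, $z^*$ is a locally optimal saddle if these two blocks are nonsingular.
2. Let $z^*$ be a locally optimal saddle with nonsingular blocks, and take $L>\|\nabla^2f(z^*)\|$. For every sufficiently small $\alpha$ there is $c$ such that $\|z_t-z^*\|\le ce^{-\alpha t/4}\|z_0-z^*\|$ for all $z_0$ near $z^*$.

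**Global Convergence.** Our main result is the following.

**Theorem 7.** Let Assumptions 2 and 3 hold. Run (3) with $\alpha=1/(1440\kappa^3)$ and $\delta=\varepsilon/(8\kappa)$ from any $z_0$ with $\Delta<\infty$. Then $z_t$ converges to a locally optimal saddle point $z_\infty$. For every $\zeta\in(0,\delta/L]$, we have $\|z_t-z_\infty\|\le\zeta$ for all $t\ge T(\zeta)$, where

$$T(\zeta)=O\Big(\kappa^{13/2}\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)+\kappa^3\log\frac{\varepsilon}{L\zeta}\Big)$$

and the implied constant is absolute.

**Implementation.** The functions $F_t$ and $G_t$ have at most $t+1$ terms. Hence $T$ iterations use $O(T^2)$ gradient and Hessian evaluations of $f$ and $O(T)$ extreme eigenpairs. As in the analysis of [1], we take the eigenpairs to be exact. If

$$f(x,y)=g(x)+\langle a(x),b(y)\rangle-h(y), \tag{4}$$

it suffices to store running averages of $a(x_t)$ and $b(y_t)$, and the cost per iteration does not grow.

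## 6 BRANCHES OF LOCAL BEST RESPONSES

This section gives the structure behind Theorem 7. Assumptions 2 and 3 are in force, and every statement about $\mathcal F$ also holds for $\mathcal G$. A *component* of $M(F)$ means a path component.

**Local Geometry.**

**Lemma 8.** Let $F\in\mathcal F$ and $\chi(F,x)\le\varepsilon$. Let $\bar x$ be a point of $M(F)$ nearest to $x$, and put $g=\nabla F(x)$.

1. We have $\frac\mu3\|x-\bar x\|^2\le F(x)-F(\bar x)\le\|g\|^2/\mu$.
2. We have $\chi(F,x)=\|g\|$. The point $x^+=S_F(x)=x-g/L$ satisfies $\chi(F,x^+)\le\varepsilon$, $\|x^+-\bar x\|\le\|x-\bar x\|$ and $\|\nabla F(x^+)\|\le(1-\frac1{2\kappa})\|g\|$.
3. Gradient descent with step $1/L$ from $x$ travels at most $2\|g\|/\mu$ and converges to a point $\pi_F(x)\in M(F)$.

Moreover, the components of $M(F)$ are closed, $F$ is constant on each of them, and points in different components are more than $2r$ apart.

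**Branches.** Put $|F-F'|=\sup_x\|\nabla F(x)-\nabla F'(x)\|$. This pseudometric is finite on $\mathcal F$, because $|f(\cdot,y)-f(\cdot,y')|\le L\|y-y'\|$. Let $d_H$ denote Hausdorff distance. A *branch* is a map $C$ that assigns to each $F\in\mathcal F$ a component $C(F)$ of $M(F)$ and satisfies

$$d_H(C(F),C(F'))\le|F-F'|/\mu. \tag{5}$$

**Lemma 9.** For each $F_0\in\mathcal F$, every component of $M(F_0)$ equals $C(F_0)$ for exactly one branch $C$.

A local minimizer need not be global. It is, however, optimal among all points of its own branch.

**Lemma 10.** Let $C$ be a branch and let $F,F'\in\mathcal F$. Every member of $\mathcal F$ is constant on $C(F)$. For $x\in C(F)$ and $x'\in C(F')$,

$$F(x')\ge F(x),\qquad [F(x')-F(x)]+[F'(x)-F'(x')]\ge\tfrac\mu3\,d_H(C(F),C(F'))^2. \tag{6}$$

**Existence of Locally Optimal Saddles.** For a branch $C$ of $\mathcal F$ and a branch $K$ of $\mathcal G$, let

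$$Z(C,K)=\{(x,y):x\in C(f(\cdot,y)),\ y\in K(-f(x,\cdot))\}.$$

By Lemma 9, the set of locally optimal saddles is the disjoint union of these sets.

**Theorem 11.** Each $Z(C,K)$ is nonempty. It equals $C(f(\cdot,y^*))\times K(-f(x^*,\cdot))$ for any of its points $(x^*,y^*)$. For every $z_0$ and every $\bar z\in C(f(\cdot,y_0))\times K(-f(x_0,\cdot))$,

$$\operatorname{dist}(\bar z,Z(C,K))\le3\kappa\|\bar z-z_0\|. \tag{7}$$

Thus, if $M(f(\cdot,y_0))$ has $m$ components and $M(-f(x_0,\cdot))$ has $n$, the solutions form exactly $mn$ such product sets.

## 7 EXAMPLES

Every strongly convex-concave function that satisfies Assumption 2 also satisfies Assumption 3. For objectives of the form (4), it is enough to exclude degenerate second-order points.

**Lemma 12.** Let $f$ have the form (4) and satisfy Assumption 2. Suppose that $a$, $b$ and their first three derivatives are bounded, and that $\|\nabla g\|$ and $\|\nabla h\|$ tend to infinity at infinity. Let $A$ and $B$ be the closed convex hulls of the ranges of $a$ and $b$. Suppose that no function $g+\langle a,w\rangle$ with $w\in B$, and no function $h-\langle w,b\rangle$ with $w\in A$, has a stationary point whose smallest Hessian eigenvalue is zero. Then Assumption 3 holds.

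**Exponentially Many Undesired Stable Points.** Choose a smooth odd function $m$ with $m'(0)=-\frac12$ and $m(x)=x\cosh^2x$ for large $|x|$. Choose it to have exactly two critical points, with $|m|>1$ at both. Let $g'=m/\cosh^2$ and

$$\phi(x,y)=g(x)+\tanh x\tanh y-y^2/2.$$

For $|w|\le1$, the stationarity equations in Lemma 12 are $m(x)=-w$ and $y\cosh^2y=w$. All their roots are simple, so Assumption 3 holds. By Theorem 11, there are exactly two locally optimal saddles.

The origin is not one of them, since $\partial_x^2\phi(0)=-\frac12$. It is nevertheless a strict local minimax point. It is also stable for the gradient dynamics, whose Jacobian there has trace $-\frac12$ and determinant $\frac12$.

Now add $n$ functions in separate variables, each equal to $\phi(x_i,y_i)$ or $-\phi(y_i,x_i)$. The sum is nonconvex-nonconcave if both types occur. Both assumptions can be checked coordinatewise, so $L,\rho,\mu,\varepsilon$ do not depend on $n$. There are $2^n$ locally optimal saddles and at least $3^n-2^n$ undesired stable points. From any start with coordinates of order one, $\Delta=O(n)$, and ACE comes within $\zeta$ of a locally optimal saddle in $O(n+\log(1/\zeta))$ iterations.

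**Degenerate Hessians.** If $P$ and $Q$ are matrices with orthonormal rows, then $f(Px,Qy)$ satisfies both assumptions with the same constants as $f$. When $P$ and $Q$ have nontrivial kernels, both Hessian blocks are singular everywhere. Theorem 7 covers this case, which the non-degeneracy assumptions of [1, 3] exclude.

## 8 CONCLUSION

Applying curvature exploitation to averaged losses turns a local stability guarantee into global convergence with a dimension-free bound. The global result requires Assumption 3, which is not made in [1]. Proposition 5 shows that it can be neither dropped nor restricted to pure strategies. We do not claim that it holds for deep networks, or that it follows from the two-sided PL condition. The optimal dependence on $\kappa$ and the case of stochastic gradients remain open.

# APPENDIX

## A Theoretical Analysis

In A.1–A.5 we take $\delta=\varepsilon/(8\kappa)$, so that $\delta/\mu=r/8$. By Assumption 3, $M(F)=\{\chi(F,\cdot)=0\}$, which is closed. Smoothness gives

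$$\operatorname{dist}(x,M(F))\le r\ \Longrightarrow\ \chi(F,x)\le\max\{Lr,\rho r^2\}=\varepsilon. \tag{8}$$

### A.1 Lemma 8

Put $H=\nabla^2F(\bar x)\succeq0$, $w=x-\bar x$ and $\tau=\|w\|$. Then $\mu\tau\le\|g\|\le\varepsilon$, so $\rho\tau\le\mu/3$. Also $\|g-Hw\|\le\rho\tau^2/2$.

We first show that the nonzero eigenvalues of $H$ are at least $\mu$ and that $w\perp\ker H$. Let $Hv=\lambda v$ with $\|v\|=1$, and let $p_s\in M(F)$ be nearest to $\bar x+sv$. As $s\to0$, Assumption 3 gives

$$\|\bar x+sv-p_s\|\le\lambda|s|/\mu+O(s^2).$$

If $\lambda>0$, then $0=\nabla F(p_s)=H(p_s-\bar x)+O(s^2)$ implies $\langle v,p_s-\bar x\rangle=O(s^2)$. The left side above is then at least $|s|-O(s^2)$, so $\lambda\ge\mu$. If $\lambda=0$, then

$$\tau^2\le\|x-p_s\|^2=\tau^2-2s\langle w,v\rangle+O(s^2)$$

for both signs of $s$, so $\langle w,v\rangle=0$.

*Part 1.* Taylor's theorem gives $F(x)-F(\bar x)\ge\mu\tau^2/2-\rho\tau^3/6\ge\mu\tau^2/3$. In the other direction,

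$$F(x)-F(\bar x)\le\tfrac12\langle Hw,w\rangle+\tfrac16\rho\tau^3\le\tfrac12\|g\|\tau+\tfrac5{12}\rho\tau^3\le\|g\|^2/\mu.$$

*Part 2.* Within distance $\tau$ of $\bar x$, the curvature term in $\chi$ is at most $\rho\tau^2\le\|g\|/3$. Hence $\chi(F,x)=\|g\|$. Next,

$$\|x^+-\bar x\|\le\|(I-H/L)w\|+\frac{\rho\tau^2}{2L}\le\Big(1-\frac1\kappa+\frac1{6\kappa}\Big)\tau\le\tau.$$

Let $\Pi$ be the orthogonal projection onto $\ker H$. Then $\|\Pi g\|\le\rho\tau^2/2\le\|g\|/6$ and $\|I-H/L-\Pi/\kappa\|\le1-1/\kappa$. On the segment $[x,x^+]$, the Hessian is within $\rho\tau$ of $H$. Therefore

$$\|\nabla F(x^+)\|\le\|(I-H/L)g\|+\frac{\rho\tau}{L}\|g\|\le\Big(1-\frac1\kappa+\frac1{6\kappa}+\frac1{3\kappa}\Big)\|g\|=\Big(1-\frac1{2\kappa}\Big)\|g\|.$$

These bounds also give $\chi(F,x^+)\le\varepsilon$.

*Part 3.* Iterate Part 2 and sum the step lengths. The convergence is uniform over the pairs $(F,x)$ with $\chi(F,x)\le\varepsilon$. Each iterate is continuous in $(F,x)$ for the pseudometric $|\cdot|$, so $\pi_F(x)$ is jointly continuous on this set.

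*Components.* If two points of $M(F)$ are within $2r$, then by (8) the map $\pi_F$ sends the segment between them to a path in $M(F)$ that joins them. This proves the separation, and closedness follows. Along a path in $M(F)$, the set of times at which $F$ is largest is closed. It is also open, because every point of the path is a local minimizer. So $F$ is constant along the path. ∎

We will use repeatedly that if $x$ is within $r$ of a component, then its nearest points in $M(F)$ lie in that component.

### A.2 Lemma 9

Suppose first that $\sigma=|F-F'|\le\delta$, and put $D=F'-F$. The Hessian of $D$ is $2\rho$-Lipschitz. A central difference of $\nabla D$ gives $\|\nabla^2D\|\le\sigma/s+\rho s$ for every $s>0$, so $\|\nabla^2D\|\le2\sqrt{\rho\sigma}$. Every $x\in M(F)$ therefore has $\chi(F',x)\le4\sigma\le\varepsilon$, and it lies within $\sigma/\mu\le r/8$ of $M(F')$.

By separation, the component of $M(F')$ within $r/8$ of $x$ is unique and is locally constant in $x$. It is thus the same for all $x$ in a component $A$ of $M(F)$. Call it the *partner* $A'$ of $A$. Exchanging $F$ and $F'$ shows that $d_H(A,A')\le\sigma/\mu$. By separation again, any component of $M(F')$ within Hausdorff distance $r$ of $A$ equals $A'$.

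Fix a component of $M(F_0)$. For $F\in\mathcal F$, define $C(F)$ by passing to successive partners along

$$F_0+\tfrac jn(F-F_0),\qquad j=0,\dots,n,$$

where $n\ge|F-F_0|/\delta$. If a step is subdivided, the partners within it move by at most $r/8$ in total, so its outcome is unchanged. Passing to common refinements shows that $C(F)$ does not depend on $n$.

If $|F-F'|\le\delta$, use the same $n$ for both functions. When the two components at stage $j$ are partners, those at stage $j+1$ are within $3r/8$ of each other, so they are partners too. This proves (5) for close pairs, and subdividing the segment $[F,F']$ proves it for all pairs. Any map that satisfies (5) must pass to partners, which gives uniqueness. ∎

### A.3 Lemma 10

Put $D=F'-F$, $F^s=F+sD$ and $C_s=C(F^s)$. Let $\psi(s)$ be the value of $F^s$ on $C_s$. For $x\in C_0$ we have $\operatorname{dist}(x,C_s)=O(s)$, so

$$\psi(0)+sD(x)=F^s(x)=\psi(s)+O(s^2).$$

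Thus $D(x)$ is the right derivative of $\psi$ at $0$, which does not depend on $x$. Since $F'$ was arbitrary, every member of $\mathcal F$ is constant on $C(F)$.

Write $F[s]$ for the value of $F$ on $C_s$, and similarly for the other functions. Take $s<u$ so close that $h=d_H(C_s,C_u)\le r$. Lemma 8(1) gives

$$F^s[u]-F^s[s]\ge\tfrac\mu3\sup_{p\in C_u}\operatorname{dist}(p,C_s)^2,$$

and the same holds with $s$ and $u$ exchanged. Adding the two inequalities yields $(u-s)(D[s]-D[u])\ge\mu h^2/3$. It follows that

$$F[u]-F[s]=F^s[u]-F^s[s]+s(D[s]-D[u])\ge0.$$

Now sum over a partition of $[0,1]$ into $n$ equal short intervals, with Hausdorff increments $h_j$. We obtain $F[1]\ge F[0]$ and

$$D[0]-D[1]\ge\tfrac\mu3\,n\sum_jh_j^2\ge\tfrac\mu3\,d_H(C_0,C_1)^2.$$

These are the two inequalities in (6). ∎

### A.4 Theorem 11

*A truncated problem.* Let $F_0=f(\cdot,y_0)$, $G_0=-f(x_0,\cdot)$ and $a=\|\bar z-z_0\|$. Fix $P>2L(3\kappa+1)a$ and define

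$$p(z)=|f(\cdot,y)-F_0|+|-f(x,\cdot)-G_0|,\qquad s(z)=P/\max\{P,p(z)\},$$

$$F_z=(1-s(z))F_0+s(z)f(\cdot,y),\qquad G_z=(1-s(z))G_0-s(z)f(x,\cdot).$$

These functions depend continuously on $z$ and stay within $P$ of $F_0$ and $G_0$.

Fix $n\ge P/\delta$. Starting from $\bar x$, apply the maps $\pi_{F_0+(j/n)(F_z-F_0)}$ for $j=1,\dots,n$. Each map is applied to a point that has gradient at most $\delta$ and lies within $r/8$ of the next component of the branch. By Lemma 8(3), it moves the point by at most $r/4$, and so it lands in that component. This gives a bounded continuous selection from $C(F_z)$. The same construction applies to $K(G_z)$.

By Brouwer's theorem, there is a point $z\in C(F_z)\times K(G_z)$. By Lemma 10, moving $z$ within this product changes neither $f(x,\cdot)$ nor $f(\cdot,y)$, and hence leaves $s$, $F_z$ and $G_z$ unchanged. We may therefore take $z$ to be a point of the product nearest to $\bar z$.

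*The truncation is inactive.* Add the second inequality of (6) for the pairs $(F_0,F_z)$ and $(G_0,G_z)$. The terms $f(x,y)$ cancel, leaving

$$\begin{aligned}\tfrac\mu3\|z-\bar z\|^2\le{}&s(z)\,[f(x,y_0)-f(x,\bar y)-f(\bar x,y_0)+f(\bar x,\bar y)]\\&+s(z)\,[f(\bar x,y)-f(\bar x,\bar y)-f(x_0,y)+f(x_0,\bar y)].\end{aligned}$$

Both brackets are mixed second differences. The right side is therefore at most

$$L\|x-\bar x\|\|y_0-\bar y\|+L\|\bar x-x_0\|\|y-\bar y\|\le La\|z-\bar z\|.$$

So $\|z-\bar z\|\le3\kappa a$, and $p(z)\le2L\|z-z_0\|<P$. Hence $s(z)=1$ and $z\in Z(C,K)$. This proves existence and (7).

*Product structure.* For $z,z'\in Z(C,K)$, add the second inequality of (6) for the pairs $(f(\cdot,y),f(\cdot,y'))$ and $(-f(x,\cdot),-f(x',\cdot))$. The left sides sum to zero, so $z$ and $z'$ determine the same two components. Conversely, Lemma 10 shows that every point in the product of these components belongs to $Z(C,K)$. ∎

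### A.5 Theorem 7

The first three steps hold for every $\alpha\le1/(1440\kappa^3)$.

**Step 1: Reaching a pair of branches.** Let $T_0$ be the first time with $\alpha_t>0$. Until then, the losses are $F_0$ and $G_0$, and the total decrease available to the two players is $\Delta$. By (2), the steps taken with $\chi>\delta$ have total length at most $3\Delta/\delta$, and each has length at least $\delta/L$. By Lemma 8, a player who reaches $\chi\le\delta$ keeps this property and travels at most $2\delta/\mu$ further before time $T_0$. Hence $T_0\le3L\Delta/\delta^2$.

Let $\bar z$ be a point of $M(F_0)\times M(G_0)$ nearest to $z_{T_0}$. Then $\|\bar z-z_0\|\le3\Delta/\delta+6\delta/\mu$. Let $C$ and $K$ be the branches through $\bar z$, and put $Z=Z(C,K)$. By (7),

$$\operatorname{dist}(\bar z,Z)\le R:=18\kappa(\Delta/\delta+\delta/\mu). \tag{9}$$

**Step 2: Staying near the branches.** We claim that, for all $t\ge T_0$,

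$$\|\nabla F_t(x_t)\|\le\delta,\qquad\operatorname{dist}(x_t,C(F_t))\le r/4,$$

and likewise for $y_t$. This holds at $T_0$. Assume it at time $t$, and let $F^s=(1-s)F_t+sF_{t+1}$. The definition of $\alpha_t$ gives $\|\nabla F^s(x_t)\|\le(1+\alpha)\delta$.

The function $s\mapsto\operatorname{dist}(x_t,C(F^s))$ is continuous. Whenever it is at most $r$, Assumption 3 and (8) show that it is at most $2\delta/\mu=r/4$. It is therefore at most $r/4$ at $s=1$. Lemma 8(2) completes the induction, since $(1-\frac1{2\kappa})(1+\alpha)\le1$.

Consequently, from time $T_0$ on, the indicator in (3) equals one and all steps are gradient steps.

**Step 3: A Lyapunov function.** Fix $z^*\in Z$ and set

$$U_t(z)=F_t(x^*)-F_t(x)+G_t(y^*)-G_t(y),\qquad W(z)=f(x,y^*)-f(x^*,y).$$

By Lemma 10 and Theorem 11, neither function depends on the choice of $z^*$. Let $\bar z_t$ be a point of $C(F_t)\times K(G_t)$ nearest to $z_t$, with $\bar z_{T_0}=\bar z$. Write

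$$g_t=\|\nabla U_t(z_t)\|,\quad\gamma_t=g_t^2/\mu,\quad V_t=U_t(\bar z_t),\quad h_t=\operatorname{dist}(\bar z_t,Z),\quad D_t=\operatorname{dist}(z_t,Z).$$

Assumption 3 gives $\|z_t-\bar z_t\|\le g_t/\mu$. Since $\nabla f=0$ on $Z$,

$$\mu D_t^2\le2(\mu h_t^2+\gamma_t),\qquad\|\nabla f(z_t)\|\le LD_t. \tag{10}$$

Applying Lemma 10 to $(F_t,f(\cdot,y^*))$ and $(G_t,-f(x^*,\cdot))$ gives

$$V_t\ge0,\qquad W(\bar z_t)\ge0,\qquad V_t+W(\bar z_t)\ge\mu h_t^2/3. \tag{11}$$

Smoothness gives $V_t\le Lh_t^2/2$, and Lemma 8(1) gives $V_t-\gamma_t\le U_t(z_t)\le V_t$. Our Lyapunov function is $E_t=U_t(z_t)+6\gamma_t$. It satisfies

$$V_t+5\gamma_t\le E_t\le V_t+6\gamma_t. \tag{12}$$

When the averages are updated, the two terms $f(x_t,y_t)$ cancel, so

$$U_{t+1}(z_t)=U_t(z_t)-\alpha_t\big(U_t(z_t)+W(z_t)\big).$$

Let $\tilde g=\|\nabla U_{t+1}(z_t)\|\le g_t+\alpha_tLD_t$. The gradient steps increase $U_{t+1}$ by at most $3\tilde g^2/(2L)$, and they give $g_{t+1}\le(1-\frac1{2\kappa})\tilde g$. Using $\tilde g^2\le(1+\frac1{4\kappa})g_t^2+5\kappa\alpha_t^2L^2D_t^2$, we obtain

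$$\frac{3\tilde g^2}{2L}+6\gamma_{t+1}\le\frac6\mu\Big(1-\frac1{2\kappa}\Big)\tilde g^2\le6\Big(1-\frac1{4\kappa}\Big)\gamma_t+30\kappa^3\alpha_t^2\mu D_t^2.$$

Together with (10) and $60\kappa^3\alpha_t\le\frac1{24}$, this yields

$$E_{t+1}\le E_t-\alpha_t\big(U_t(z_t)+W(z_t)\big)-\frac{3\gamma_t}{2\kappa}+\frac{\alpha_t}{24}(\mu h_t^2+\gamma_t). \tag{13}$$

The gradient of $W$ is $L$-Lipschitz and vanishes on $Z$. Hence

$$W(z_t)\ge W(\bar z_t)-\kappa h_tg_t-\kappa\gamma_t/2.$$

Now use $\kappa h_tg_t\le\mu h_t^2/12+3\kappa^2\gamma_t$ and (11) to get

$$U_t(z_t)+W(z_t)\ge V_t/2+\mu h_t^2/12-5\kappa^2\gamma_t.$$

Substitute this into (13). Since $\frac3{2\kappa}\ge9\kappa^2\alpha_t$, we find

$$E_{t+1}\le E_t-\frac{\alpha_t}2(V_t+6\gamma_t)-\frac{\alpha_t}{24}(\mu h_t^2+\gamma_t).$$

By (10) and (12),

$$0\le E_{t+1}\le\Big(1-\frac{\alpha_t}2\Big)E_t-\frac{\alpha_t\mu}{48}D_t^2. \tag{14}$$

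**Step 4: Counting iterations.** By (9) and (12), $E_{T_0}\le LR^2/2+12\delta^2/\mu\le LR^2$.

Call a step *capped* if $\|\nabla f(z_t)\|>\delta$. At such a step, $\alpha_tD_t\ge\alpha\delta/L$ and $D_t>\delta/L$. The AM–GM inequality and (14) then give

$$E_t-E_{t+1}\ge\alpha_tD_t\sqrt{\mu E_t/24},\qquad\text{so}\qquad\sqrt{E_t}-\sqrt{E_{t+1}}\ge\frac{\alpha\delta\sqrt\mu}{10L}.$$

The number of capped steps from time $T_0$ on is therefore at most

$$T_1=\frac{10\sqrt\kappa LR}{\alpha\delta}=\frac{180\kappa^{3/2}}{\alpha}\Big(\frac{L\Delta}{\delta^2}+\kappa\Big).$$

All other steps have $\alpha_t=\alpha$. Thus $48E_t\le\alpha\mu B_t^2$, where

$$B_t=\sqrt{48\kappa/\alpha}\;R\,e^{-\alpha(t-T_0-T_1)/4}.$$

By (14), $\alpha_tD_t^2\le48E_t/\mu\le\alpha B_t^2$, whereas a capped step has $\alpha_tD_t^2>\alpha\delta^2/L^2$. So once $B_t\le\delta/L$, no step is capped and $D_t\le B_t$. Using $5\gamma_t\le E_t$, we then have

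$$\|z_{t+1}-z_t\|\le g_t/L+\alpha D_t\le(\sqrt\alpha/15+\alpha)B_t\le\sqrt\alpha B_t/5.$$

The steps are summable, $D_t\to0$, and $Z$ is closed. Hence $z_t$ converges to some $z_\infty\in Z$. Since $1-e^{-\alpha/4}\ge\alpha/5$,

$$\|z_t-z_\infty\|\le B_t/\sqrt\alpha\le(\delta/L)\,T_1\,e^{-\alpha(t-T_0-T_1)/4}.$$

It thus suffices to take

$$T(\zeta)=T_0+T_1+\frac4\alpha\log\frac{T_1\delta}{L\zeta},$$

which also ensures $B_t\le\delta/L$. For the stated parameters, $\alpha^{-1}\log T_1=O(T_1)$ and $T_0+T_1=O(\kappa^{13/2}(1+L\Delta/\varepsilon^2))$. ∎

### A.6 Theorem 6

*Part 1.* The steps tend to zero, so (2) gives $\chi(F_{t+1},x_t)\to0$. By smoothness, $\chi(F_t,x_t)\to0$, and likewise for the other player. Hence $\alpha_t$ has a positive limit. Since $y_t\to y^*$, the gradients and Hessians of $F_t$ converge uniformly to those of $f(\cdot,y^*)$. Therefore $\chi(f(\cdot,y^*),x^*)=0$. In the same way, $\chi(-f(x^*,\cdot),y^*)=0$.

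*Part 2.* Let $q$ be the second-order Taylor polynomial of $f$ at $z^*$. Let $\omega$ be a smooth compactly supported function equal to one near the origin, and put

$$\tilde f=q+\omega\big((z-z^*)/s\big)(f-q).$$

Its Hessian is Lipschitz and is uniformly within $O(s)$ of $\nabla^2q$. For small $s$, the function $\tilde f$ is thus strongly convex-concave with $\|\nabla^2\tilde f\|\le L$. It satisfies both assumptions with some constants, which determine a threshold $\tilde\delta$, and its only locally optimal saddle is $z^*$.

Run ACE on $\tilde f$ with these constants and a small $\alpha$. For $z_0$ near $z^*$, we have $T_0=0$ and $E_0=O(\|z_0-z^*\|^2)$. As in Step 4, inequality (14) then rules out capped steps. It also bounds both $D_t$ and $g_t$ by $ce^{-\alpha t/4}\|z_0-z^*\|$.

If $z_0$ is close enough to $z^*$, all pairs $(x_t,y_u)$ lie in a neighbourhood on which $\tilde f=f$. Moreover, $g_t$ and $\|\nabla f(z_t)\|$ stay below $\min\{\delta,\tilde\delta\}$. By induction, the runs on $f$ and $\tilde f$ take the same gradient steps with $\alpha_t=\alpha$, so they coincide. ∎

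## B Analysis of the Examples

### B.1 Lemma 12

Up to additive constants, the members of $\mathcal F$ have the form $F_w=g+\langle a,w\rangle$ with $w\in B$. The set of pairs $(x,w)$ with $\chi(F_w,x)\le1$ is compact, and the Hessian is positive definite wherever $\chi=0$. Hence there are $\mu>0$ and $0<\varepsilon\le\mu^2/(3\rho)$ such that $\chi(F_w,x)\le\varepsilon$ implies $\nabla^2F_w(x)\succeq2\mu I$.

For such $x$, the function $F_w$ is $\mu$-strongly convex on the ball of radius $\mu/\rho$ about $x$. On the boundary of this ball,

$$F_w\ge F_w(x)-\varepsilon\mu/\rho+\mu^3/(2\rho^2)>F_w(x).$$

So the ball contains an interior minimizer, and strong convexity places it within $\|\nabla F_w(x)\|/\mu$ of $x$. The argument for $\mathcal G$ is the same. ∎

### B.2 Proposition 4

Identify $\mathbb R^2$ with $\mathbb C$. Let $p:[0,\infty)\to[0,\infty)$ be smooth, bounded and concave, with bounded derivatives, $p'>0$, and $p(s)=s$ on $[0,3]$. Let $\theta$ be smooth and supported in $(\frac12,2)$, with $\theta'(1)=1$ and $\theta''(1)=-2$. Set

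$$P(x)=p(|x|)e^{i\theta(|x|)}\frac x{|x|},\qquad f(x,y)=\tfrac12|x|^2+\langle P(x),P(y)\rangle-\tfrac12|y|^2,$$

with $P(0)=0$. The map $P$ is a diffeomorphism onto an open disc. In the coordinate $u=P(x)$, the function $|x|^2/2=p^{-1}(|u|)^2/2$ has a positive definite Hessian. Every stationary point of $|x|^2/2+\langle P(x),w\rangle$ is therefore a non-degenerate minimum, and Lemma 12 applies. The coupling is bounded, so $\Delta$ is finite.

Put $a=|x|$, $b=|y|$ and $\omega=\arg x-\arg y+\theta(a)-\theta(b)$. For $0<a,b<3$, we have $f=a^2/2+ab\cos\omega-b^2/2$. The descent-ascent flow becomes

$$\begin{aligned}\dot a&=-a-b\cos\omega+ab\,\theta'(a)\sin\omega,\\ \dot b&=-b+a\cos\omega+ab\,\theta'(b)\sin\omega,\\ \dot\omega&=(b/a-a/b)\sin\omega+\theta'(a)\dot a-\theta'(b)\dot b.\end{aligned}$$

The point $(1,1,\pi/2)$ is a rest point, with Jacobian

$$J=\begin{pmatrix}-2&1&1\\1&-2&-1\\-5&5&2\end{pmatrix}.$$

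The characteristic polynomial is $(\lambda+1)(\lambda^2+\lambda+4)$, so all eigenvalues have negative real part.

The discrete gradient map commutes with joint rotations of $x$ and $y$. It therefore induces a map $\mathrm{id}+\eta\Phi_\eta$ on $(a,b,\omega)$, where $\Phi_\eta$ is smooth in $\eta$ and $\Phi_0$ is the field above. By the implicit function theorem, for small $\eta$ this map has a unique fixed point near $(1,1,\pi/2)$. Its Jacobian there is $I+\eta J+O(\eta^2)$, so the fixed point is asymptotically stable. It corresponds to an invariant circle in the original variables.

To locate it, note that when $a=b$ and $\omega=\pi/2$, one step multiplies both $x$ and $y$ by $1-\eta(1-a\theta'(a))+i\eta$. The fixed point is therefore $(a,a,\pi/2)$, where $a$ is the solution near $1$ of

$$1-a\theta'(a)=\big(1-\sqrt{1-\eta^2}\big)/\eta>0.$$

The multiplier differs from one, so $\nabla f\ne0$ on the circle. In polar frames on the circle, both $\nabla_x^2f$ and $-\nabla_y^2f$ equal

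$$\operatorname{diag}\big(1-2a\theta'(a)-a^2\theta''(a),\ 1-a\theta'(a)\big).$$

The first entry tends to $1$ as $\eta\to0$, and the second is positive. Hence CESP coincides with the gradient map on a neighbourhood of the circle. ∎

### B.3 Proposition 5

Let $w\ge0$ be smooth, even and supported in $[-\frac1{10},\frac1{10}]$, with $\int w(u)\cos u\,du=3$. Define

$$s(x)=1+w(x)+w(x-3\pi),\qquad\Gamma(x)=e^{ix}+\int_{-\infty}^xie^{iu}(s(u)-1)\,du,$$

and let $f(x,y)=\operatorname{Re}(\Gamma(x)e^{-iy})$.

Outside $[-1,10]$ we have $\Gamma(x)=e^{ix}$, and between the two bumps of $s$ we have $\Gamma(x)=e^{ix}+3i$. On the bumps, $|\operatorname{Re}\Gamma|\ge\cos\frac1{10}-3\tan\frac1{10}>\frac12$. Thus $|\Gamma|\ge\frac12$ everywhere, and all derivatives of $f$ are bounded. Moreover,

$$\partial_xf=-s(x)\sin(x-y),\qquad f=|\Gamma(x)|\cos(y-\arg\Gamma(x)).$$

For either player, a small gradient forces the relevant angle to be within a constant multiple of that gradient from $\pi\mathbb Z$. The corresponding stationary points alternate between minima and maxima, with second derivatives bounded away from zero. This proves the pure-strategy version of Assumption 3.

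A point is a locally optimal saddle exactly when $x-y\equiv\pi$ and $y\equiv\arg\Gamma(x)$ modulo $2\pi$. This holds at $(3\pi/2,\pi/2)$, where $\Gamma=2i$. It never holds for $x\notin[-1,10]$.

Let $f_j(x,y)=f(x-6\pi j,y)$. Since $\operatorname{Re}\Gamma\ge-2$, each $f_j$ has $\Delta\le3$ at the origin. The strips $6\pi j-2\le x\le6\pi j+11$ are disjoint. Outside its own strip, $f_j$ agrees locally with $\cos(x-y)$, and no point there is within distance $1$ of a locally optimal saddle of $f_j$.

Fix the algorithm's random bits and run it on $\cos(x-y)$. Its $T$ queries and its output meet at most $T+1$ strips. For every other $j$, it behaves identically on $f_j$ and fails. Averaging over $j\in\{1,\dots,N\}$ and over the random bits completes the proof. ∎
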